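# The Optimal Exponent for Gibbs Sampling from Approximately Modular Models Is 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

A set function $F$ on $n$ elements defines a distribution $p(S)\propto\exp(\beta F(S))$, which is easy to sample when $F$ is modular. Gotovos, Hassani, and Krause measured the deviation from this case by a quantity $\zeta_F$, and proved a mixing time bound for the Gibbs sampler that grows as $\exp(2\beta\zeta_F)$. They removed the factor of two for submodular and supermodular functions. We show that, for arbitrary set functions, the best possible constant in this exponent is exactly $4/3$, if factors polynomial in $n$ are allowed. First, we construct functions that rule out every smaller constant, for the Gibbs sampler and for every other Markov chain on subsets that changes a bounded number of elements per step. Second, we prove that the relaxation time of the Gibbs sampler is $\mathcal O(n^6\exp(\frac43\beta\zeta_F))$ for every set function and every temperature.

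## 1 Introduction

Probabilistic models over subsets often combine repulsion, which favors diverse selections, with attraction, which favors coherent ones. Submodular functions describe the first effect, and supermodular functions the second. A model that contains both generally belongs to neither class, so guarantees for inference in it have to cover more general set functions.

Gotovos, Hassani, and Krause [5] gave such a guarantee for the Gibbs sampler. It depends on $\zeta_F$, the largest violation of the identity $F(A)+F(B)=F(A\cup B)+F(A\cap B)$. Their bound grows as $\exp(2\beta\zeta_F)$ in general, and as $\exp(\beta\zeta_F)$ when $F$ is submodular or supermodular. According to these bounds, combining the two kinds of interaction may square the cost of sampling. This leaves open whether there is any such penalty, and how large it is.

We determine the answer. A penalty exists, and it already shows on nine elements, but the right constant in the exponent is $4/3$. The lower bound comes from a modular function with two added unit jumps, and applies to all chains that make local moves. The upper bound holds for all set functions and temperatures, at the price of a larger polynomial factor than in [5]. It rests on a combinatorial bound on the barriers that an approximately modular function can have, and on a coupling that extends this bound from zero temperature to all temperatures.

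## 2 Problem Setup

Let $V=[n]$ with $n\ge2$, let $F:2^V\to\mathbb R$ be any function, and let $\beta\ge0$. We study the distribution

$$p(S)=\frac{\exp(\beta F(S))}{Z},\qquad S\subseteq V,$$

where $Z$ is the normalizing constant. We write $p_{\min}:=\min_S p(S)$ and $F(v|S):=F(S\cup\{v\})-F(S)$. Logarithms are natural.

**Distance to modularity** Following [5], define

$$\zeta_F:=\max_{A,B\subseteq V}\,|F(A)+F(B)-F(A\cup B)-F(A\cap B)|.$$

The functions with $\zeta_F=0$ are the modular ones, and adding a modular function to $F$ leaves $\zeta_F$ unchanged. The expression inside the absolute value is always nonnegative for submodular $F$, and always nonpositive for supermodular $F$.

**Example models** If $F$ is the sum of a submodular function $F_1$ and a supermodular function $F_2$, then $\zeta_F\le\max\{\zeta_{F_1},\zeta_{F_2}\}$, since the two violations have opposite signs. If $F$ differs from a modular function by at most $\delta$ everywhere, then $\zeta_F\le4\delta$.

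## 3 Sampling and Mixing Times

**The Gibbs sampler** A step of the Gibbs sampler picks $v\in V$ uniformly, and resamples the membership of $v$ from $p$, conditionally on all other elements. More generally, we call a Markov chain on $2^V$ *$r$-local* if $p$ is stationary for it and each step changes the membership of at most $r$ elements. We do not require such a chain to be reversible.

For a chain with transition matrix $P$, let $Q(S,S'):=p(S)P(S,S')$, and extend $Q$ to families of states by summation. An *edge* is an unordered pair $e=\{S,S'\}$ of sets that differ in one element. For the Gibbs sampler,

$$Q(e):=Q(S,S')=\frac1n\,\frac{p(S)p(S')}{p(S)+p(S')}\ \ge\ \frac{\min\{p(S),p(S')\}}{2n}.\tag{1}$$

**Mixing times** Let $t_{\rm mix}(\epsilon)$ be the first time at which the chain is within total variation distance $\epsilon$ of $p$ from every starting state. We use two standard facts [10, Chapters 7, 12, 13].

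The first is the bottleneck bound. For any chain with stationary distribution $p$, and any family $\mathcal A$ with $0<p(\mathcal A)\le1/2$,

$$t_{\rm mix}(1/4)\ \ge\ \frac{p(\mathcal A)}{4\,Q(\mathcal A,\mathcal A^c)}.\tag{2}$$

The second concerns the Gibbs sampler. Its Dirichlet form is $\mathcal D(f):=\sum_{e=\{S,S'\}}Q(e)(f(S)-f(S'))^2$. Its relaxation time $t_{\rm rel}$ is the least constant such that $\operatorname{Var}_p(f)\le t_{\rm rel}\,\mathcal D(f)$ for all $f$. The transition matrix is an average of orthogonal projections in $L^2(p)$, so it has no negative eigenvalues, and

$$t_{\rm mix}(\epsilon)\le\left\lceil t_{\rm rel}\log\frac1{\epsilon p_{\min}}\right\rceil.\tag{3}$$

## 4 Theoretical Results

Our point of comparison is the general statement of [5, Theorem 1]: for every $F$, the Gibbs sampler satisfies

$$t_{\rm mix}(\epsilon)\le2n^2\exp(2\beta\zeta_F)\log\frac1{\epsilon p_{\min}}.\tag{4}$$

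We first limit how far the exponent in (4) can be lowered, and then lower it to that limit. Complete proofs are in the appendices.

### 4.1 Slow mixing

Take disjoint sets $X,Y\subseteq V$ with $|X|=2k$ and $|Y|=k$. Let $\ell(S):=|S\cap X|+|Y\setminus S|$, which counts the progress made in moving from $Y$ to $X$. Define

$$F_k(S):=\mathbb 1_{\{\ell(S)\ge2k\}}+\mathbb 1_{\{\ell(S)=3k\}}-\frac{2}{3k}\,\ell(S).\tag{5}$$

This function vanishes at both $Y$ and $X$. On the way from $Y$ to $X$, it falls linearly to almost $-4/3$ before the first jump occurs.

**Theorem 1.** *Let $k,r\ge1$ and $n\ge3k$. Then $\zeta_{F_k}=1$, and, for every $\beta\ge0$, every $r$-local chain for the model defined by $F_k$ satisfies*

$$t_{\rm mix}(1/4)\ \ge\ \frac{8^{-k}}4\,\exp\left(\Big(\frac43-\frac{2r}{3k}\Big)\beta\zeta_{F_k}\right).$$

For fixed $k$ and $n$, the term $\log(1/p_{\min})$ grows only linearly in $\beta$. Hence (4) becomes false if the constant $2$ in the exponent is replaced by any constant below $4/3$, even if $2n^2$ is replaced by an arbitrary function of $n$. Taking $k=3$ and $r=1$ gives the exponent $10/9$ on nine elements. In particular, the guarantee of [5] for submodular and supermodular functions does not extend to all set functions.

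**Proof outline of Theorem 1** A local chain has to pass through the states just before the first jump, and these form a bottleneck. The substance of the example is the following lemma.

**Lemma 1.** *For every $k\ge1$, it holds that $\zeta_{F_k}=1$.*

Each indicator in (5) can violate the modular identity by one, so the immediate bound is $\zeta_{F_k}\le2$. The proportion $|X|=2|Y|$ and the threshold $2k$ ensure that the two violations never add up.

### 4.2 A matching upper bound

Up to polynomial factors, no set function has a larger exponent than $4/3$.

**Theorem 2.** *For every $F:2^V\to\mathbb R$ and $\beta\ge0$, the Gibbs sampler has $t_{\rm rel}\le2^{16}n^6\exp(\frac43\beta\zeta_F)$, and, for every $\epsilon\in(0,1)$,*

$$t_{\rm mix}(\epsilon)\le2^{16}\,n^6\exp\Big(\frac43\beta\zeta_F\Big)\log\frac1{\epsilon p_{\min}}.$$

This is smaller than (4) once $\beta\zeta_F\ge6\log n+16$. We have not optimized the polynomial factor. The dependence on $p_{\min}$ can be removed, which lets us combine the two theorems into a statement about the worst case.

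**Corollary 1.** *Let $\tau(n,b)$ be the supremum of $t_{\rm mix}(1/4)$ for the Gibbs sampler over all models on $n$ elements with $\beta\zeta_F\le b$. For $n\ge3$ and $b\ge1$,*

$$\frac43b-\mathcal O\Big(\sqrt b+\frac bn\Big)\ \le\ \log\tau(n,b)\ \le\ \frac43b+\mathcal O(\log(nb)).$$

*In particular, $\log\tau(n,b)=(\frac43+o(1))\,b$ whenever $n\to\infty$ and $b/\log n\to\infty$.*

**Barriers** The proof of (4) joins two states by changing elements in a fixed order, regardless of $F$. We let the path depend on $F$, but confine it to a family of polynomial size.

Place the elements of $V$ on a circle. An *arc* of $X\subseteq V$ is a set of elements that are consecutive in the cyclic order induced on $X$. We include $\varnothing$ and $X$, so the complement in $X$ of an arc is an arc. Given a partition $V=X\sqcup Y$, let $I$ range over the arcs of $X$, and $J$ over the arcs of $Y$. We call the sets $I\cup J$ *two-arc sets*. The four families

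$$\{I\},\qquad\{I\cup Y\},\qquad\{J\},\qquad\{X\cup J\}$$

are the *sides*, and their union is the *frame*. A *frame path* is a sequence of sets in which any two consecutive sets differ in one element and lie on a common side.

**Lemma 2.** *Let $V=X\sqcup Y$, let $L\ge0$, and let $c:2^V\to\mathbb R$ satisfy $\zeta_c\le b$. Suppose that $c(X),c(Y)\ge0$, that $c\ge-L$ on the frame, and that $c\ge-2L$ on all two-arc sets. Then there is a frame path from $X$ to $Y$ along which*

$$c\ \le\ c(X)+c(Y)+L+\tfrac43b.$$

To interpret the lemma, let $B$ maximize $F$, and let $A$ be any set. Apply it with $L=0$ to $F(B)-F$, restricted to the sets between $A\cap B$ and $A\cup B$. It yields a path from $A$ to $B$ on which $F$ never falls below $F(A)-\frac43\zeta_F$.

**Coupling** Low barriers alone do not give Theorem 2, because exponentially many paths might share an edge. To control this, we draw the two endpoints from a sequential coupling, and apply Lemma 2 to a cost that also accounts for the probability of each visited state. Under this coupling the additional term is exactly modular, so it does not increase $\zeta$. We obtain the following.

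**Lemma 3.** *Let $\mathcal A,\mathcal B\subseteq2^V$ be disjoint and nonempty. There is a random set $\Gamma$ of at most $4n^2$ edges that contains a path from $\mathcal A$ to $\mathcal B$ with probability at least $1/2$, and satisfies, for every edge $e$,*

$$\mathbb P[e\in\Gamma]\ \le\ 256\,n^4\exp\Big(\frac43\beta\zeta_F\Big)\frac{Q(e)}{p(\mathcal A)\,p(\mathcal B)}.$$

**Proof outline of Theorem 2** By the Cauchy–Schwarz inequality, Lemma 3 gives a lower bound on $\mathcal D(f)$ for any $f$ that equals one on $\mathcal A$ and zero on $\mathcal B$. Cutting a general function into dyadic layers turns this into a bound on $t_{\rm rel}$, and (3) completes the proof.

## 5 Further Related Work

The closest earlier result is (4), which was proved by the canonical path method of Jerrum and Sinclair [8]. We are not aware of a published improvement of its exponent for arbitrary set functions. Li, Jegelka, and Sra [11] obtained bounds with the same factor $\exp(2\beta\zeta_F)$ for exchange chains under cardinality and partition constraints. Our upper bound does not address such constraints.

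By a theorem of Kalton and Roberts [9], every $F$ is within $K\zeta_F$ of a modular function for a universal constant $K$; see [3, 6] for later work on the constants. A bounded-perturbation argument then gives $t_{\rm rel}\le n\exp(\mathcal O(\beta\zeta_F))$, which has a better dependence on $n$ than our bound. However, that argument pays for the oscillation of the error, which can approach $2K\zeta_F$ for the optimal $K$. Feige, Feldman, and Talgam-Cohen [3] showed that $K\ge1$, so it does not lower the exponent in (4).

On a fixed state space, the relaxation time at low temperature is governed by the largest energy barrier, as shown by Holley and Stroock [7]. The prefactors in that theory depend on the number of states, which is $2^n$ here.

The coupling in Lemma 3 is the classical Knothe–Rosenblatt coupling. Its use with unions and intersections follows an idea of Gozlan, Roberto, Samson, and Tetali [4], who proved the four functions theorem [1] by coupling bits monotonically. Inequality (11) below is a likelihood-ratio bound of the kind they use. Routing flow along a coupling of two conditional distributions also appears in the transport flows of Chen et al. [2]. The final dyadic truncation is Maz'ya's; see [12] for its use with Markov chains.

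## 6 Conclusion

For arbitrary set functions, the optimal constant in the exponent of the Gibbs sampler's mixing bound is $4/3$, up to polynomial factors in $n$. Changing a bounded number of elements at a time does not lower it. We leave open the best polynomial factor that can accompany this exponent, and whether algorithms that make non-local moves can achieve a smaller one.

## References

[1] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete*, 1978.

[2] X. Chen, W. Feng, Z. Ju, T. Miao, Y. Yin, and X. Zhang. Faster mixing of the Jerrum–Sinclair chain. 2025.

[3] U. Feige, M. Feldman, and I. Talgam-Cohen. Approximate modularity revisited. arXiv:1612.02034.

[4] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Transport proofs of some discrete variants of the Prékopa–Leindler inequality. arXiv:1905.04038.

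[5] A. Gotovos, S. H. Hassani, and A. Krause. Sampling from probabilistic submodular models. *NIPS*, 2015.

[6] B. S. Ho and T. Kania. Halving the original Kalton–Roberts upper bound for nearly additive set functions. arXiv:2606.06807.

[7] R. Holley and D. Stroock. Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.*, 1988.

[8] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.

[9] N. J. Kalton and J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. *Trans. Amer. Math. Soc.*, 1983.

[10] D. A. Levin, Y. Peres, and E. L. Wilmer. *Markov Chains and Mixing Times*. AMS, 2009.

[11] C. Li, S. Jegelka, and S. Sra. Fast mixing Markov chains for strongly Rayleigh measures, DPPs, and constrained sampling. *NIPS*, 2016.

[12] A. Schlichting and M. Slowik. Poincaré and logarithmic Sobolev constants for metastable Markov chains via capacitary inequalities. arXiv:1705.05135.

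# A Slow Mixing Proofs

*Proof of Lemma 1.* Elements outside $X\cup Y$ do not affect $F_k$, so we may assume that $V=X\cup Y$. Let $g(S):=\mathbb 1_{\{\ell(S)\ge2k\}}$. Since $\ell$ is modular, $F_k$ differs by a modular function from $g(S)+\mathbb 1_{\{S=X\}}$.

Comparable sets satisfy the modular identity, so let $A,B$ be incomparable. Then the pairs $\{A,B\}$ and $\{A\cup B,A\cap B\}$ consist of four distinct sets, and $\ell$ has the same sum on both pairs. Consequently, $g$ cannot sum to two on one pair and to zero on the other. If none of the four sets is $X$, the violation is therefore at most one.

Otherwise, write the pairs as $\{X,T\}$ and $\{R,R'\}$. The violation is $2+g(T)-g(R)-g(R')\ge0$, and we need to show that

$$g(R)+g(R')\ge1+g(T).$$

We have $\ell(R)+\ell(R')=3k+\ell(T)$ and $\ell\le3k$, so both $\ell(R)$ and $\ell(R')$ are at least $\ell(T)$. This settles the case $g(T)=1$. For $g(T)=0$, it suffices to find one of $R,R'$ with $\ell\ge2k$.

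- If $X$ is $A$, $B$, or $A\cap B$, then one of $R,R'$ contains $X$, and so has $\ell\ge2k$.
- If $X=A\cup B$, then $R$ and $R'$ are subsets of $X$ that cover it. The larger one has at least $k$ elements and misses all of $Y$, so it has $\ell\ge2k$.

Thus $\zeta_{F_k}\le1$. Equality holds at the pair $X,Y$, since $F_k(X)=F_k(Y)=0$, $F_k(X\cup Y)=-1/3$, and $F_k(\varnothing)=-2/3$. $\square$

*Proof of Theorem 1.* Let $\mathcal A:=\{S:\ell(S)<2k\}$ and $z:=2^{n-3k}/Z$. Since $F_k$ vanishes when $\ell=0$ and when $\ell=3k$, both $\mathcal A$ and $\mathcal A^c$ have probability at least $z$.

An $r$-local chain can leave $\mathcal A$ only from a state with $2k-r\le\ell<2k$. Such states have $F_k\le-\frac43+\frac{2r}{3k}$, and there are at most $2^n$ of them. By stationarity,

$$Q(\mathcal A^c,\mathcal A)=Q(\mathcal A,\mathcal A^c)\le8^kz\exp\left(-\Big(\frac43-\frac{2r}{3k}\Big)\beta\right).$$

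Now apply (2) to the less likely of $\mathcal A$ and $\mathcal A^c$. $\square$

# B Upper Bound Proofs

## B.1 Proof of Lemma 2

There are finitely many paths without repetitions, so the case $b=0$ follows from the case $b>0$ by taking a limit. By scaling $c$ and $L$, we may then assume that $b=3$.

Set $\theta:=c(X)+c(Y)+L$, $g:=c-\theta$, and $s:=g(X)+g(Y)=-\theta-L$. The hypotheses give

$$g(X),\,g(Y),\,s\le0,\qquad g\ge s\text{ on the frame},\qquad g\ge2s\text{ on two-arc sets},\tag{6}$$

and, for all $A,B\subseteq V$,

$$|g(A)+g(B)-g(A\cup B)-g(A\cap B)|\le3.\tag{7}$$

Call a frame set *high* if $g>4$ on it. Suppose, for a contradiction, that every frame path from $X$ to $Y$ contains a high set.

Color a frame set *red* if it can be reached from $X$ by a frame path without high sets. Color it *blue* if it is neither red nor high. Then $X$ is red, $Y$ is blue, and no step of a frame path joins a red set to a blue one. Consequently:

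> $(*)$ Every frame path with one end not red and the other end not blue contains a high set.

We use only these properties of the coloring. They are preserved when we exchange $X$ with $Y$ and red with blue.

By (7),

$$g(\varnothing)+g(V)\le s+3.\tag{8}$$

Both terms on the left are at least $s$, so both are at most $3$. Hence each of $\varnothing$ and $V$ is red or blue. For an arc $I$ of $X$, write $\bar I:=X\setminus I$ and $I^+:=I\cup Y$. The notation $\bar I^+$ means $(\bar I)^+$.

**Case 1: $\varnothing$ and $V$ have different colors.** By symmetry, assume that $\varnothing$ is blue and $V$ is red. All arcs in this case are arcs of $X$. Each of the sides $\{I\}$ and $\{I^+\}$ runs from a blue set at $I=\varnothing$ to a red set at $I=X$, so each contains a high set. For any arcs $I,J$, two applications of (7), followed by (8), give

$$g(I)+g(\bar I)+g(J^+)+g(\bar J^+)\le g(\varnothing)+g(X)+g(Y)+g(V)+6\le2s+9.\tag{9}$$

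*Claim 1. If $I$ is high, then $\bar I$ is red. If $J^+$ is high, then $\bar J^+$ is blue.*

Let $I$ and $J^+$ be any high sets on the two sides. By (6) and (9), both $g(\bar I)$ and $g(\bar J^+)$ are less than $s+1$.

Suppose that $\bar I$ is not red. Extend it at one end, one element at a time, until it becomes $X$. By $(*)$, we meet a high set $W=\bar I\cup D$, where $D\subseteq I$ is an arc. Since $W\cup\bar D=X$ and $W\cap\bar D=\bar I$, we get

$$g(\bar I)\ge g(W)+g(\bar D)-g(X)-3>s+1,$$

a contradiction.

Suppose that $\bar J^+$ is not blue. Shrink $\bar J$ from one end until it is empty. By $(*)$, we meet an arc $W\subseteq\bar J$ with $W^+$ high, and $D:=\bar J\setminus W$ is also an arc. Then

$$g(\bar J^+)\ge g(W^+)+g(D^+)-g(Y)-3>s+1,$$

again a contradiction. This proves the claim.

*Claim 2. There is an arc $M$ such that $M$ is not blue, $M^+$ is not red, and at least one of $\bar M$ and $\bar M^+$ is high.*

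Grow an arc $I$ from $\varnothing$ to $X$, one element at a time. Consider the condition that $I$ is not blue and $\bar I^+$ is not red. It fails at $I=\varnothing$ and holds at $I=X$. Stop at the first $I$ for which it holds.

One step earlier, either the first set was blue or the second was red. Since no step joins red to blue, either $I$ or $\bar I^+$ is now high. If $I$ is high, take $M=\bar I$, which is red by Claim 1. If $\bar I^+$ is high, take $M=I$, for which $M^+$ is blue by Claim 1. This proves the claim.

Fix such an $M$, choosing its starting point arbitrarily if it is $\varnothing$ or $X$. Since $M$ is not blue, $(*)$ gives a high initial segment $W$ of $M$. Since $M^+$ is not red, $(*)$ also gives an arc $D\subseteq\bar M$, immediately preceding $M$, such that $(D\cup M)^+$ is high.

The set $N:=D\cup W$ is an arc. Each of the pairs $\{M,N^+\}$ and $\{N,M^+\}$ has intersection $W$ and union $(D\cup M)^+$. By (7),

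$$g(M)+g(N^+)>5\qquad\text{and}\qquad g(N)+g(M^+)>5.$$

If $\bar M$ is high, take $(I,J)=(M,N)$ in (9). If $\bar M^+$ is high, take $(I,J)=(N,M)$. Either way, the left-hand side exceeds $5+4+s\ge2s+9$, which is a contradiction.

**Case 2: $\varnothing$ and $V$ have the same color.** By symmetry, assume that both are red.

*Claim 3. There are pairwise disjoint arcs $D_1,D_2,D_3$ of $X$, whose union is an arc, such that each $V\setminus D_j$ is high. There are also pairwise disjoint high arcs $E_1,E_2,E_3$ of $Y$, whose union is an arc.*

Put $\phi(I):=g(I^+)$. Within the proof of this claim, we call an arc $I$ of $X$ red, blue, or high according to the status of $I^+$. Thus $\varnothing$ is blue, $X$ is red, $\phi(\varnothing)\le0$, and $\phi$ satisfies (7). Let $m$ be the maximum of $\phi$ over arcs. By $(*)$, we have $m>4$. We make two observations about an arc $D$.

(a) *If $\phi(\bar D)\ge m-1$, then $D$ is blue.* Otherwise, $(*)$ gives a high initial segment $W$ of $D$. Then $\bar D\cup W$ is an arc, and

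$$\phi(\bar D\cup W)\ge\phi(\bar D)+\phi(W)-\phi(\varnothing)-3>m,$$

which is impossible.

(b) *If $D$ is blue, there is an arc $D'$, disjoint from $D$, such that $D\cup D'$ is an arc, $\overline{D'}$ is high, and*

$$\phi(\overline{D\cup D'})>\phi(\bar D)+1-\phi(X).$$

To see this, move from $X$ to $D$ by deleting, in cyclic order, the elements that follow $D$. By $(*)$, we meet a high arc $\overline{D'}$. The inequality is (7) applied to $\bar D$ and $\overline{D'}$, whose union is $X$.

Choose $D_1$ with $\phi(\overline{D_1})=m$. It is blue by (a), so (b) provides $D_2$ with

$$m\ge\phi(\overline{D_1\cup D_2})>m+1-\phi(X).\tag{10}$$

It follows that $g(V)=\phi(X)>1$.

The same reasoning applies to the function $\psi(J):=g(Y\setminus J)$ on arcs of $Y$, where $J$ takes the status of $Y\setminus J$. Indeed, $\psi$ satisfies (7), $\psi(\varnothing)\le0$, the empty arc is blue, and the full arc is red. We obtain arcs $E_1,E_2$, the analogue of (10), and $g(\varnothing)=\psi(Y)>1$.

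By (8), both $g(V)$ and $g(\varnothing)$ are therefore less than $2$. Now (10) gives $\phi(\overline{D_1\cup D_2})>m-1$. So $D_1\cup D_2$ is blue by (a), and (b) provides $D_3$. We obtain $E_3$ in the same way. Since $\phi(\overline{D_j})=g(V\setminus D_j)$ and $\psi(Y\setminus E_j)=g(E_j)$, the claim follows.

For $j=1,2,3$, let $H_j:=(X\setminus D_j)\cup E_j$. Both $H_j\cup Y=V\setminus D_j$ and $H_j\cap Y=E_j$ are high, so (7) gives

$$g(H_j)>5-g(Y).$$

Put $D:=D_1\cup D_2$ and $E:=E_1\cup E_2$, and consider the two-arc set

$$R:=(D\cup D_3)\cup\big(Y\setminus(E\cup E_3)\big).$$

In each of the following instances of (7), the sets on the right are the union and intersection of the sets on the left:

$$\begin{aligned}
g(H_1)+g(H_2)&\le g(X\cup E)+g(X\setminus D)+3,\\
g(H_3)+g(R)&\le g(V\setminus E)+g(D)+3,\\
g(X\cup E)+g(V\setminus E)&\le g(V)+g(X)+3,\\
g(X\setminus D)+g(D)&\le g(X)+g(\varnothing)+3.
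\end{aligned}$$

Adding these four inequalities and (8), we get

$$g(H_1)+g(H_2)+g(H_3)+g(R)\le2g(X)+s+15.$$

Hence $g(R)<2g(X)+3g(Y)+s\le2s$, which contradicts (6). Both cases are impossible, and the lemma follows. $\square$

## B.2 Proof of Lemma 3

Write $b:=\beta\zeta_F$, $\mu:=p(\cdot\mid\mathcal A)$, and $\nu:=p(\cdot\mid\mathcal B)$.

**The coupling.** Let $\xi_1,\dots,\xi_n$ be independent and uniform on $(0,1)$. We generate $A\sim\mu$ and $B\sim\nu$ one element at a time. At step $v$, let $x_v$ be the conditional probability under $\mu$ that $v$ is present, given that the earlier elements agree with $A$. Define $y_v$ in the same way from $\nu$ and $B$. Put $v$ in $A$ if $\xi_v<x_v$, and in $B$ if $\xi_v<y_v$. Both $x_v$ and $y_v$ are functions of $\xi_1,\dots,\xi_{v-1}$.

Define a random partition by $X:=\{v:x_v\ge y_v\}$ and $Y:=V\setminus X$. For $T\subseteq V$, let $q_v(T)$ be $\max\{x_v,y_v\}$ if $v\in T$, and $\min\{x_v,y_v\}$ otherwise. Set

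$$\sigma(T):=\{v:\xi_v<q_v(T)\},\qquad w(T):=\prod_{v\in\sigma(T)}q_v(T)\prod_{v\notin\sigma(T)}(1-q_v(T)).$$

Every factor of $w(T)$ is positive, so we can define the cost

$$c(T):=\log w(T)-\log p(\sigma(T)).$$

**Properties of the cost.** Fix the values of $\xi_1,\dots,\xi_n$. We have $\sigma(T)=(A\cap B)\cup(T\cap(A\cup B))$, so $\sigma$ preserves unions and intersections. The $v$-th factor of $w(T)$ depends on $T$ only through whether $v\in T$, so $\log w$ is modular. It follows that $\zeta_c\le b$.

Moreover, $q_v(X)=x_v$ and $q_v(Y)=y_v$ for every $v$. Hence $\sigma(X)=A$, $w(X)=\mu(A)$, $\sigma(Y)=B$, and $w(Y)=\nu(B)$. This gives

$$c(X)=\log\frac1{p(\mathcal A)}\ge0,\qquad c(Y)=\log\frac1{p(\mathcal B)}\ge0.$$

**Tail bounds.** For deterministic sets $C,C'\subseteq V$, consider the random set $T=T_{C,C'}:=(X\cap C)\cup(Y\cap C')$. Then $q_v(T)$ is a function of $\xi_1,\dots,\xi_{v-1}$. For a fixed state $S$, we have

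$$\frac{\mathbb 1_{\{\sigma(T)=S\}}}{w(T)}=\prod_{v\in S}\frac{\mathbb 1_{\{\xi_v<q_v(T)\}}}{q_v(T)}\prod_{v\notin S}\frac{\mathbb 1_{\{\xi_v\ge q_v(T)\}}}{1-q_v(T)},$$

with the convention $0/0=0$. The $v$-th factor depends only on $\xi_1,\dots,\xi_v$, and its conditional expectation given $\xi_1,\dots,\xi_{v-1}$ is at most one. So the product has expectation at most one, that is,

$$\mathbb E\big[\mathbb 1_{\{\sigma(T)=S\}}\,e^{-c(T)}\big]\le p(S).\tag{11}$$

Applying Markov's inequality to (11), and to its sum over $S$, we get for every real $h$

$$\mathbb P[\sigma(T)=S,\ c(T)\le h]\le e^hp(S),\qquad\mathbb P[c(T)<-h]\le e^{-h}.\tag{12}$$

**Constructing $\Gamma$.** There are $n(n-1)+2\le n^2$ arcs of $V$. Every arc of $X$ is the intersection of $X$ with one of them, and likewise for $Y$. Thus every two-arc set is $T_{C,C'}$ for a pair in a deterministic list of at most $n^4$ pairs. For frame sets, a list of at most $4n^2$ pairs suffices.

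Take $L:=\log(16n^2)$. By (12) and a union bound, the hypotheses of Lemma 2 fail with probability at most

$$4n^2e^{-L}+n^4e^{-2L}=\frac14+\frac1{256}<\frac12.$$

If they fail, set $\Gamma:=\varnothing$. Otherwise, choose a frame path from $X$ to $Y$, without repetitions, along which $c\le h$, where $h$ is the deterministic number given by

$$e^h=\frac{16n^2e^{4b/3}}{p(\mathcal A)\,p(\mathcal B)}.$$

This path has at most $4n^2$ steps. Its image under $\sigma$ leads from $A\in\mathcal A$ to $B\in\mathcal B$, and each step of the image either stays in place or follows an edge. Let $\Gamma$ be the set of edges followed.

**Congestion.** Fix an edge $e=\{S,S'\}$ with $p(S)\le p(S')$, and let $v$ be the element in which its ends differ. If $e\in\Gamma$, then the frame path has a step that changes $v$, and one end $T$ of this step satisfies $\sigma(T)=S$ and $c(T)\le h$. Since $\sigma$ is monotone and changes in this step, $v\in T$ if and only if $v\in S$.

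Suppose that $v\in X$. The step lies on a side along which the part in $X$ varies, so $T\cap Y$ is $\varnothing$ or $Y$. Also, $(T\cap X)\cup\{v\}$ is an arc of $X$ that remains an arc when $v$ is removed. It is therefore the intersection of $X$ with one of the at most $2n$ arcs of $V$ that begin or end at $v$. So $T=T_{C,C'}$ for one of at most $4n$ pairs that depend only on $e$.

The case $v\in Y$ contributes at most $4n$ further pairs. By (12) and (1),

$$\mathbb P[e\in\Gamma]\le8n\,e^hp(S)\le16n^2e^hQ(e),$$

which is the stated bound. $\square$

## B.3 Proof of Theorem 2

Let $\rho:=2^{11}n^6\exp(\frac43\beta\zeta_F)$. Suppose first that $f=1$ on $\mathcal A$ and $f=0$ on $\mathcal B$. Whenever the set $\Gamma$ of Lemma 3 connects $\mathcal A$ to $\mathcal B$, the Cauchy–Schwarz inequality gives

$$1\le4n^2\sum_{\{S,S'\}\in\Gamma}(f(S)-f(S'))^2.$$

Taking expectations, we obtain

$$p(\mathcal A)\,p(\mathcal B)\le\rho\,\mathcal D(f).\tag{13}$$

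This also holds, trivially, if one of the families is empty.

Next, let $f\ge0$ satisfy $p(f=0)\ge1/2$. For $j\in\mathbb Z$, define $f_j:=\min\{(f-2^j)_+,2^j\}$. Along any edge, the increments of the functions $f_j$ have a common sign and add up to the increment of $f$. Hence $\sum_j\mathcal D(f_j)\le\mathcal D(f)$. Applying (13) to $2^{-j}f_j$ gives

$$4^j\,p(f\ge2^{j+1})\le2\rho\,\mathcal D(f_j).$$

Pointwise, $\sum_j4^j\,\mathbb 1_{\{f\ge2^{j+1}\}}\ge f^2/12$. Summing over $j$, we get $\mathbb E_p[f^2]\le24\rho\,\mathcal D(f)$.

Finally, let $f$ be arbitrary, with median $m$. The last bound applies to both $(f-m)_+$ and $(m-f)_+$, whose Dirichlet forms add up to at most $\mathcal D(f)$. Therefore,

$$\operatorname{Var}_p(f)\le\mathbb E_p[(f-m)^2]\le24\rho\,\mathcal D(f).$$

So $t_{\rm rel}\le24\rho$. Since $p_{\min}\le1/2$, replacing $24\rho$ by $32\rho=2^{16}n^6\exp(\frac43\beta\zeta_F)$ absorbs the rounding in (3). $\square$

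## B.4 Proof of Corollary 1

The lower bound is Theorem 1 with $r=1$, $\beta=b$, and $k=\min\{\lfloor n/3\rfloor,\lceil\sqrt b\,\rceil\}$.

For the upper bound, absorb $\beta$ into $F$, so that $\beta=1$ and $\zeta_F\le b$. Applying the definition of $\zeta_F$ to $S$ and $\{v\}$ shows that $|F(v|S)-F(v|\varnothing)|\le b$ whenever $v\notin S$.

Let $\Lambda:=100(b+\log n)$. Add a modular function to $F$ to obtain a function $F'$ for which $F'(v|\varnothing)$ is the truncation of $F(v|\varnothing)$ to the interval $[-\Lambda-b,\Lambda+b]$. Then $\zeta_{F'}=\zeta_F$, and all marginal gains of $F'$ are at most $\Lambda+2b$ in absolute value. Its distribution $p'$ therefore satisfies

$$\log(16/p'_{\min})\le n(\Lambda+2b+4)\le2n\Lambda.$$

By Theorem 2, the Gibbs sampler for $F'$ is within distance $1/16$ of $p'$, from every start, at some time

$$t\le2^{17}n^7\Lambda\,e^{4b/3}.$$

We now compare the two samplers at a common state. If the gain of $v$ was not truncated, they update $v$ with identical probabilities. If it was truncated, the two marginal gains have the same sign and absolute value at least $\Lambda$, so the update probabilities differ by at most $e^{-\Lambda}$.

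The samplers can thus be coupled to agree for $t$ steps, except with probability at most $te^{-\Lambda}$. Since $\Lambda\le e^{\Lambda/2}$, this is at most $2^{17}n^{-43}\le1/16$.

It follows that the sampler for $F$ is within $1/8$ of $p'$ at time $t$, from any initial distribution. Starting it from $p$ shows that $p$ is also within $1/8$ of $p'$. Hence $t_{\rm mix}(1/4)\le t$, and

$$\tau(n,b)\le2^{24}\,n^7(b+\log n)\,e^{4b/3}.\qquad\square$$
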